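# Short Proofs for the Gaussian Matrix Mechanism on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private training with correlated noise relies on a theorem of Denisov, McMahan, Rush, Smith and Thakurta [1]: a Gaussian matrix mechanism loses no privacy when its inputs are chosen adaptively. We derive this theorem from a single identity between densities, without decomposing a matrix or using a composition theorem. We also give a short proof, with explicit constants, of their theorem that the fixed-point map for optimal factorizations is a local contraction.

## 1 Introduction and background

Many private algorithms must publish linear statistics of a stream while the stream is still arriving. Write the inputs as the rows of $\mathbf G\in\mathbb R^{n\times d}$ and the desired outputs as the rows of $\mathbf{AG}$, with $\mathbf A$ lower triangular. Given a factorization $\mathbf A=\mathbf{BC}$, the *matrix mechanism* [2] releases

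$$
\mathcal M(\mathbf G)=\mathbf B(\mathbf{CG}+\mathbf Z)=\mathbf{AG}+\mathbf{BZ} \tag{1}
$$

one row at a time, where $\mathbf Z$ has independent Gaussian entries. For a fixed stream, the privacy analysis is routine. In gradient descent, however, each input depends on earlier outputs, and those outputs carry information about noise that has yet to be added.

Denisov et al. [1, Theorem 2.1] showed that this feedback costs no privacy. We take this as their main theorem: it is their first contribution, and the privacy of their training algorithms rests on it. Their longest proof concerns a different result, the local contraction of an iteration that optimizes $\mathbf B$ and $\mathbf C$ [1, Theorem 3.3]. We reprove both.

**Prior approaches.** The proofs of adaptive privacy known to us have two stages.

The first stage removes the correlations. In [1], an LQ decomposition of $\mathbf B$ and rotational invariance convert (1) into a mechanism that adds fresh noise in every round. Kuang and Xia [3, proof of Theorem 4.4] treat general covariances by Gaussian conditioning and block Cholesky factorization.

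The second stage handles independent noise. In [1] this is Claim D.1, which is labelled folklore and justified in one sentence. It is not an instance of ordinary composition, because the sensitivity of each round can depend on earlier outputs. Smith and Thakurta [4] later proved the required *fully adaptive* composition theorem with an online simulator built from a further Cholesky factorization. Koskela, Tobaben and Honkela [5] proved it independently, using a supermartingale for the hockey-stick divergence and ordinary Gaussian composition. Regehr et al. [6] and Tran et al. [7] recover it from general theories of privacy filters.

For the contraction theorem, [1, Appendix E.3] uses an integral representation of the matrix square root, resolvent expansions, an eigenvalue bound for Schur products, and Schur's test. Rush [8] has since proved global convergence by a monotone-ascent argument, which does not establish the contraction property. Brahmachari, Rubboli and Tomamichel [9] analyze a related iteration.

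**Contributions.** Our proof of adaptive privacy uses neither stage. It works with the density of the whole transcript and leaves the noise correlated. After one extra output is appended, every weighted geometric mean of the two transcript densities is an explicit constant times another transcript density. Integrating shows that the privacy loss is exactly normal, which settles all three privacy notions in the theorem together.

The ingredients have precedents. Completing the square is the standard way to compute the Rényi divergence of two fixed Gaussians [10], and our change of variables is a finite-dimensional form of the Cameron–Martin–Girsanov argument. Spending unused budget on a final Gaussian output is implicit in [5] and explicit in Yang et al. [11, §5.3]. Our contribution is to apply these ideas directly to the correlated transcript, where they prove the whole theorem.

For the contraction theorem, we replace the analysis in [1] by the product rule and one application of Cauchy–Schwarz.

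**Notation and conventions.** All matrices are real, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The vector of diagonal entries of $\mathbf T$ is $\operatorname{diagpart}\mathbf T$. Square roots, quotients and inequalities of vectors are entrywise. Complete proofs are in Appendices A and B. They assume no result of [1] or [3–11].

## 2 Privacy under adaptive inputs

Fix any neighbor relation on streams in $\mathbb R^{n\times d}$. *Nonadaptive* privacy compares the laws of $\mathcal M(\mathbf G)$ and $\mathcal M(\mathbf H)$ for fixed neighbors $\mathbf G,\mathbf H$.

*Adaptive* privacy is defined by the following game [1, §2]. In round $t$, an adversary submits rows $\mathbf g_t$ and $\mathbf h_t$, which are measurable functions of its coins and the earlier outputs. It promises that the completed streams will be neighbors, whatever outputs it sees. The mechanism receives the rows $\mathbf g_t$ on side 0 and the rows $\mathbf h_t$ on side 1. Privacy compares the two laws of the adversary's view, which consists of its coins and all outputs.

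In either model we compare two distributions $P_0,P_1$. When they are mutually absolutely continuous, call the law of $L=\log(dP_1/dP_0)$ under $P_0$ their *loss law*. The three guarantees, taken in both directions, are conditions on this law alone:

- **$(\varepsilon,\delta)$-DP:** $\mathbb E(e^L-e^\varepsilon)_+\le\delta$ and $\mathbb E(1-e^{\varepsilon+L})_+\le\delta$. These expectations are the maxima over events $S$ of $P_1(S)-e^\varepsilon P_0(S)$ and $P_0(S)-e^\varepsilon P_1(S)$.
- **$\rho$-zCDP:** $\mathbb E e^{\alpha L}$ and $\mathbb E e^{(1-\alpha)L}$ are at most $e^{\rho\alpha(\alpha-1)}$ for all $\alpha>1$.
- **$\mu$-Gaussian DP:** $(\varepsilon,\delta_\mu(\varepsilon))$-DP holds for all $\varepsilon\ge0$, where $\delta_\mu(\varepsilon)$ is the least $\delta$ for the pair $\mathcal N(0,1),\mathcal N(\mu,1)$. This standard equivalent form of the definition is [12, Corollary 2.13].

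Each guarantee is preserved when part of the output is discarded.

**Theorem 2.1** ([1, Theorem 2.1]). *Let $\mathbf A\in\mathbb R^{n\times n}$ be lower triangular and invertible, and let $\mathbf A=\mathbf{BC}$ with $\mathbf B\in\mathbb R^{n\times k}$. Suppose that $\|\mathbf C(\mathbf G-\mathbf H)\|_F\le\kappa$ for all neighbors $\mathbf G,\mathbf H$, and let $\mathbf Z\sim\mathcal N(0,\kappa^2\sigma^2)^{k\times d}$. If the mechanism (1) satisfies $(\varepsilon,\delta)$-DP, $\rho$-zCDP or $\mu$-Gaussian DP nonadaptively, then it satisfies that guarantee adaptively, with the same parameters.*

The proof rests on one lemma. Let $y=(y_1,\dots,y_N)$ range over a product of Euclidean spaces. Call a measurable map $m$ from this product to itself *predictable* if block $t$ of $m(y)$ depends only on $y_1,\dots,y_{t-1}$. Given noise $W$, the equation $Y=m(Y)+W$ then determines $Y$ block by block. We call $Y$ the *transcript of $m$*.

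**Lemma 2.2.** *Let $W$ have density $\gamma(w)\propto e^{-|w|^2/2}$, where $|\cdot|$ is the norm of an arbitrary inner product. If $m_0,m_1$ are predictable and $|m_1(y)-m_0(y)|=r$ for every $y$, then their transcripts have loss law $\mathcal N(-r^2/2,r^2)$.*

Thus any adversary that keeps the two means at distance exactly $r$ has the same loss law as a fixed pair of streams at that distance. An adversary that falls short of the largest permitted distance can be given one more output to make up the difference. Appendix A carries this out.

## 3 Computing optimal factorizations

Let $\mathbf A$ be any invertible matrix, with smallest and largest singular values $a$ and $b$. When neighbors differ in one row by a bounded amount, minimizing the squared error of (1) leads to the following problem in $\mathbf X=\mathbf C^\top\mathbf C$ [1, §3]:

$$
\text{minimize }\operatorname{tr}(\mathbf A^\top\mathbf A\mathbf X^{-1})\quad\text{subject to }\mathbf X\succ0,\ \operatorname{diagpart}\mathbf X\le1. \tag{2}
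$$

For $\mathbf v\in(0,\infty)^n$ and $\mathbf D=\operatorname{diag}\mathbf v$, define

$$
\mathbf T=(\mathbf D^{1/2}\mathbf A^\top\mathbf A\mathbf D^{1/2})^{1/2},\qquad
\phi(\mathbf v)=\operatorname{diagpart}\mathbf T,\qquad
\mathcal X(\mathbf v)=\mathbf D^{-1/2}\mathbf T\mathbf D^{-1/2}.
$$

**Proposition 3.1** ([1, Theorem 3.2]). *The map $\phi$ has a unique fixed point $\mathbf v^\star$, which lies in $[a^2,b^2]^n$. The unique minimizer of (2) is $\mathbf X^\star=\mathcal X(\mathbf v^\star)$, and $\mathbf A^\top\mathbf A=\mathbf X^\star\operatorname{diag}(\mathbf v^\star)\mathbf X^\star$. For every $\mathbf v$, the minimum is at least $\operatorname{tr}(\mathbf D(2\mathcal X(\mathbf v)-\mathbf I))$, with equality at $\mathbf v^\star$.*

Contraction comes from a derivative bound that holds at every point.

**Lemma 3.2.** *Along any smooth curve $\mathbf v(t)$, with $\phi=\phi(\mathbf v(t))$,*

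$$
\sum_i\frac{\dot\phi_i^2}{\phi_i}\le q^2\sum_i\phi_i\frac{\dot v_i^2}{v_i^2},
\qquad\text{where}\quad q=1-\frac{\lambda_{\min}(\mathbf T)}{2\lambda_{\max}(\mathbf T)}.
$$

**Theorem 3.3** ([1, Theorems 3.3 and E.1], with explicit constants). *Let $\eta=a^2/(4b^2)$ and $\operatorname{dist}(\mathbf v,\mathbf w)=\|\sqrt{\mathbf v}-\sqrt{\mathbf w}\|_2$. For all $\mathbf v,\mathbf w$ within distance $\eta a$ of $\mathbf v^\star$,*

$$
\operatorname{dist}(\phi(\mathbf v),\phi(\mathbf w))\le\sqrt{1-\eta}\,\operatorname{dist}(\mathbf v,\mathbf w).
$$

*Hence iterates started in this ball stay in it and converge geometrically to $\mathbf v^\star$. Moreover, the derivative of $\phi$ at $\mathbf v^\star$ has operator norm at most $1-2\eta$ for the norm $(\sum_i x_i^2/v_i^\star)^{1/2}$.*

As in [1, Appendix E.3], the constants depend only on the extreme eigenvalues of $(\mathbf A^\top\mathbf A)^{1/2}$, and not on $n$.

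## 4 Conclusions

Adaptive privacy of the Gaussian matrix mechanism follows from two facts: subtracting a predictable map preserves volume, and the Gaussian log-density is quadratic. Neither requires independent noise or a linear query. The same proof therefore covers any nondegenerate Gaussian noise added to any measurable query of finite sensitivity whose $t$-th output depends only on the first $t$ inputs. The folklore claim used in [1] is the special case $\mathbf A=\mathbf B=\mathbf C=\mathbf I$.

## A Proofs for Section 2

**Proof of Lemma 2.2.** For predictable $m$, the map $y\mapsto y-m(y)$ is a composition of $N$ shears: for $t=N,\dots,1$, subtract from block $t$ a function of the earlier blocks. Each shear is a bijection that preserves Lebesgue measure, by Fubini's theorem. The transcript of $m$ therefore has density $\gamma(y-m(y))$.

For every real $s$, the map $m_s=(1-s)m_0+sm_1$ is predictable, so $p_s(y)=\gamma(y-m_s(y))$ integrates to 1. Apply the identity

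$$
(1-s)|u|^2+s|v|^2=|(1-s)u+sv|^2+s(1-s)|u-v|^2
$$

to $u=y-m_0(y)$ and $v=y-m_1(y)$. It gives

$$
p_0(y)^{1-s}\,p_1(y)^s=e^{s(s-1)r^2/2}\,p_s(y).
$$

Integrating, we get $\mathbb E_{p_0}e^{sL}=e^{s(s-1)r^2/2}$ for all real $s$, where $L=\log(p_1/p_0)$. This is the moment generating function of $\mathcal N(-r^2/2,r^2)$, and it determines the law. ∎

**Proof of Theorem 2.1.** We may assume $\kappa\sigma>0$, since without noise any nonvacuous guarantee forces neighbors to coincide. As $\mathbf A$ is invertible, $\mathbf B$ has full row rank. So $W=\mathbf{BZ}$ is a nondegenerate Gaussian, with density proportional to $e^{-|w|^2/2}$ for

$$
|w|^2=\operatorname{tr}\big(w^\top(\mathbf{BB}^\top)^{-1}w\big)/(\kappa\sigma)^2 .
$$

Let $R$ be the supremum of $|\mathbf{AG}-\mathbf{AH}|$ over neighbors. It is at most $1/\sigma$, because $\mathbf B^\top(\mathbf{BB}^\top)^{-1}\mathbf B$ is an orthogonal projection.

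*Fixed streams.* By Lemma 2.2 with constant maps, neighbors with $|\mathbf{AG}-\mathbf{AH}|=r$ have loss law $\mathcal N(-r^2/2,r^2)$. By hypothesis, each such law satisfies the given guarantee. The expectations listed in Section 2 are continuous in $r$, by dominated convergence, so $\mathcal N(-R^2/2,R^2)$ satisfies the guarantee too.

*Adaptive streams.* Fix the adversary's coins. Its streams $\mathbf G(y),\mathbf H(y)$ are predictable functions of the outputs $y$. So are $\mathbf{AG}(y)$ and $\mathbf{AH}(y)$, because $\mathbf A$ is lower triangular. Append one scalar output with independent $\mathcal N(0,1)$ noise, using the means

$$
m_0=\big(\mathbf{AG}(y),\ 0\big),\qquad
m_1=\Big(\mathbf{AH}(y),\ \sqrt{R^2-|\mathbf{AG}(y)-\mathbf{AH}(y)|^2}\Big).
$$

The adversary's promise makes the square root real. Both maps are predictable, and their distance is exactly $R$ in the norm $|(w,x)|^2=|w|^2+x^2$ of the extended noise. By Lemma 2.2, their transcripts have loss law $\mathcal N(-R^2/2,R^2)$.

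This holds for every value of the coins, and the coins have the same distribution on both sides. The extended views, coins included, therefore have this same loss law and satisfy the guarantee. Discarding the appended output leaves the views in the original game. ∎

## B Proofs for Section 3

We use Brouwer's theorem and the following standard facts about positive definite matrices: the square root is smooth and preserves order, and inversion reverses order. In particular, $a^2\mathbf D\preceq\mathbf T^2\preceq b^2\mathbf D$ gives

$$
a\mathbf D^{1/2}\preceq\mathbf T\preceq b\mathbf D^{1/2}. \tag{3}
$$

The existence argument below follows Proposition E.1 of [1] and the remark after it. The completed square is the usual variational formula for fidelity (see [13]).

**Proof of Proposition 3.1.** By (3), $a\sqrt{\mathbf v}\le\phi(\mathbf v)\le b\sqrt{\mathbf v}$. So $\phi$ maps $[a^2,b^2]^n$ to itself and has a fixed point there.

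Take any $\mathbf v$ and any feasible $\mathbf X$, and put $\mathbf Y=\mathbf D^{1/2}\mathbf X\mathbf D^{1/2}$. Then $\operatorname{tr}\mathbf Y\le\operatorname{tr}\mathbf D$, so

$$
\begin{aligned}
\operatorname{tr}(\mathbf A^\top\mathbf A\mathbf X^{-1})=\operatorname{tr}(\mathbf T^2\mathbf Y^{-1})
&=\|(\mathbf T-\mathbf Y)\mathbf Y^{-1/2}\|_F^2+2\operatorname{tr}\mathbf T-\operatorname{tr}\mathbf Y\\
&\ge2\operatorname{tr}\mathbf T-\operatorname{tr}\mathbf D .
\end{aligned}
$$

This is the stated lower bound. Equality forces $\mathbf Y=\mathbf T$, that is, $\mathbf X=\mathcal X(\mathbf v)$.

If $\mathbf v$ is any fixed point, then $\mathcal X(\mathbf v)$ has unit diagonal and attains equality, so it is the unique minimizer $\mathbf X^\star$. The identity $\mathcal X(\mathbf v)\mathbf D\mathcal X(\mathbf v)=\mathbf A^\top\mathbf A$ is immediate from the definitions. It determines $\mathbf D$ from $\mathbf X^\star$, so the fixed point is unique. ∎

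**Proof of Lemma 3.2.** Put $\mathbf E=\operatorname{diag}(\dot{\mathbf v}/\mathbf v)$ and $\mathbf F=\operatorname{diag}(\dot\phi/\phi)$. Since $\phi=\operatorname{diagpart}\mathbf T$, we have $\operatorname{tr}(\mathbf{TF}^2)=\operatorname{tr}(\mathbf F\dot{\mathbf T})$, and the claim reads $\operatorname{tr}(\mathbf{TF}^2)\le q^2\operatorname{tr}(\mathbf{TE}^2)$.

Differentiating $\mathbf T^2=\mathbf D^{1/2}\mathbf A^\top\mathbf A\mathbf D^{1/2}$ gives

$$
\mathbf T\dot{\mathbf T}+\dot{\mathbf T}\mathbf T=\tfrac12(\mathbf E\mathbf T^2+\mathbf T^2\mathbf E).
$$

At the time in question, write all matrices in an orthonormal eigenbasis of $\mathbf T$, with eigenvalues $\lambda_j$. Setting $w_{jk}=(\lambda_j+\lambda_k)/2$, we get

$$
\dot T_{jk}=\Big(1-\frac{2\lambda_j\lambda_k}{(\lambda_j+\lambda_k)^2}\Big)w_{jk}E_{jk}.
$$

The factor in parentheses lies in $[0,q]$, because $\lambda_j+\lambda_k\le2\max(\lambda_j,\lambda_k)$. Also, $\sum_{j,k}w_{jk}S_{jk}^2=\operatorname{tr}(\mathbf{TS}^2)$ for every symmetric $\mathbf S$. Cauchy–Schwarz now gives

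$$
\operatorname{tr}(\mathbf{TF}^2)=\operatorname{tr}(\mathbf F\dot{\mathbf T})
\le q\sum_{j,k}w_{jk}|F_{jk}||E_{jk}|
\le q\sqrt{\operatorname{tr}(\mathbf{TF}^2)\operatorname{tr}(\mathbf{TE}^2)},
$$

which proves the claim. ∎

**Proof of Theorem 3.3.** At $\mathbf v^\star$, (3) places the spectrum of $\mathbf T$ in $[a^2,b^2]$, so $q\le1-2\eta$. Since $\phi(\mathbf v^\star)=\mathbf v^\star$, Lemma 3.2 is then the stated bound on the derivative.

Now let $\mathbf v$ be any point of the ball. As $\sqrt{\mathbf v^\star}\ge a$,

$$
(1-\eta)\sqrt{\mathbf v^\star}\le\sqrt{\mathbf v}\le(1+\eta)\sqrt{\mathbf v^\star}. \tag{4}
$$

By (3), the spectrum of $\mathbf T$ lies in $[(1-\eta)a^2,(1+\eta)b^2]$. Using $\eta\le1/4$, we get

$$
q\le1-2\eta\,\frac{1-\eta}{1+\eta}\le1-\eta .
$$

For invertible $\mathbf N$, the singular value decomposition shows that $(\mathbf N^\top\mathbf N)^{1/2}=\mathbf N^\top(\mathbf{NN}^\top)^{-1/2}\mathbf N$. Taking $\mathbf N=\mathbf{AD}^{1/2}$ gives $\mathcal X(\mathbf v)=\mathbf A^\top(\mathbf{ADA}^\top)^{-1/2}\mathbf A$. Hence (4) implies $\mathcal X(\mathbf v)\preceq\mathbf X^\star/(1-\eta)$. On the diagonal, this says $\phi_i/v_i\le1/(1-\eta)$.

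Substituting these two bounds into Lemma 3.2 shows that, throughout the ball,

$$
\sum_i\frac{\dot\phi_i^2}{\phi_i}\le(1-\eta)\sum_i\frac{\dot v_i^2}{v_i},
\qquad\text{that is,}\qquad
\Big\|\frac{d}{dt}\sqrt\phi\Big\|_2\le\sqrt{1-\eta}\,\Big\|\frac{d}{dt}\sqrt{\mathbf v}\Big\|_2 .
$$

The ball is convex in the coordinates $\sqrt{\mathbf v}$. Integrating along the segment from $\sqrt{\mathbf v}$ to $\sqrt{\mathbf w}$ gives the contraction inequality, and taking $\mathbf w=\mathbf v^\star$ gives convergence. ∎
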